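# THE PRICE OF A FORECAST: THE WORST-CASE COST OF READING A LOSS CURVE BEYOND SQUARED ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At squared error, forecasting a linear model's training is far cheaper than running it. A Krylov method returns the loss at step $k$ of full-batch gradient descent, to a fraction $\varepsilon$ of the initial suboptimality, from $O(\sqrt{k\log(1/\varepsilon)})$ products with the Jacobian or its transpose. We study how much of this saving survives at other losses, in the worst case over linear models with arbitrary initial outputs. At binary cross-entropy, for small $\varepsilon$ and large $k$, a deterministic forecaster needs $\Omega(\min\{k,\sqrt{k/\varepsilon}\})$ products. Up to a factor $\log k$, that many suffice at every smooth convex loss. Forecasting the rate at which the cross-entropy falls at step $k$, within any fixed factor, costs a deterministic forecaster $\Omega(k)$ products, even when that rate is of order $1/k$. At accuracy $k^{-A}$, for a large absolute constant $A$, quadratics stand alone among nonnegative convex losses with a bounded Lipschitz second derivative. At every other such loss, for large $k$, even a randomised forecaster needs all $2k$ products that the run itself makes.

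## 1 INTRODUCTION

A forecast of a training run should cost less than the run. The rate-measure paper (Anonymous, 2027) forecasts $k$ steps of a linearised network at squared error from about $\sqrt k$ Lanczos steps, a procedure it calls the *read*. It then measures how long real networks follow that forecast, and traces their departure to the motion of $G=JJ^\top/n$. At cross-entropy it sets the read aside in favour of the asymptotic $1/k$ law. This leaves open whether some better read is equally cheap at cross-entropy, at least when $G$ holds still. We show that in the worst case none is. Our models are exactly linear, so $G$ never moves, and the obstacle comes from the loss alone.

**Setting and terms.** An *instance* is a linear model $w\mapsto b+Jw\in\mathbb R^n$, trained by

$$L(w)=\frac1n\sum_{i=1}^n\ell\big(b_i+(Jw)_i\big),\qquad w_{t+1}=w_t-\nabla L(w_t),\qquad w_0=0 .$$

The loss $\ell\ge0$ is $C^2$ with $0\le\ell''\le1$. Labels are absorbed into $b$ and the signs of the rows of $J$, so *binary cross-entropy* is $\ell(z)=\log(1+e^z)$. The step size is absorbed into $J$, and we require $\lambda_{\max}(G)\le1$. Write $L_t=L(w_t)$ and $\Delta=L_0-\inf L$. The *rate* is $R_t=\log(L_t/L_{t+1})$.

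A *forecaster* knows $\ell$, $b$, $k$ and the dimensions. It learns about $J$ through adaptively chosen *products* $Jv$ or $J^\top u$, in exact arithmetic, and all other computation is free. This covers Lanczos reads, gradients and Hessian–vector products at any weights, and extrapolation from a prefix of the run. An *$\varepsilon$-forecast* of $L_k$ is a number within $\varepsilon\Delta$ of it. The run itself computes $L_k$ with $2k$ products.

**Contributions.** **The cost at cross-entropy** (§3). The deterministic cost of an $\varepsilon$-forecast is $\min\{k,\sqrt{k/\varepsilon}\}$, up to a factor $O(\log k)$ (Theorems 1 and 2). The rate at one given step costs a deterministic forecaster a constant fraction of the run (Theorem 3).

**A characterisation of squared error** (§4). At inverse-polynomial accuracy, every non-quadratic loss with Lipschitz $\ell''$ costs exactly $2k$ products for large $k$, with or without randomness (Theorem 4).

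Table 1: Worst-case products, for large $k$ and small $\varepsilon$. The first row is known.

| loss | forecast | forecaster | products |
|---|---|---|---|
| squared error | $L_k$ within $\varepsilon\Delta$ | deterministic | $O(\sqrt{k\log(1/\varepsilon)})$ |
| binary cross-entropy | $L_k$ within $\varepsilon\Delta$ | deterministic | $\tilde\Theta(\min\{k,\sqrt{k/\varepsilon}\})$ |
| binary cross-entropy | $R_k$ within a fixed factor | deterministic | $\Theta(k)$ |
| non-quadratic, $\ell''$ Lipschitz | $L_k$ within $k^{-A}\Delta$ | randomised | exactly $2k$ |

**Related work.** Zancato et al. (2020) predict training curves by solving linearised dynamics in output space. The $\sqrt k$ cost at squared error comes from polynomial approximation (Hochbruck & Lubich, 1997; Sachdeva & Vishnoi, 2014). The nearest lower bounds turn polynomial degree into a count of products, for deterministic algorithms (Nemirovsky & Yudin, 1983) and for randomised ones (Chewi et al., 2024; Dereziński et al., 2026). They concern functions of a fixed matrix, and on quadratic instances no lower bound can pass the first row of Table 1. To our knowledge, ours are the first lower bounds for this task that do.

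Ouyang & Squires (2021) bound the cost of minimising a logistic loss, which does not require following any trajectory. Parallel-in-time methods do follow it (Araújo et al., 2026), and our bounds apply to their total work. Our upper bound combines the optimal error estimate for implicit Euler steps (Rulla, 1996; Nochetto et al., 2000) with an accelerated solver. Its scaling is that of first-order Runge–Kutta–Chebyshev methods (van der Houwen & Sommeijer, 1980). The lower bounds are the main contribution.

## 2 The baseline, and two tools

For all integers $s,d\ge1$, some polynomial of degree at most $d$ is within $2e^{-d^2/2s}$ of $x^s$ on $[-1,1]$ (Sachdeva & Vishnoi, 2014). Hence some $P$ of degree $O(\sqrt{k\log(4/\varepsilon)})$ is within $\varepsilon$ of $(1-\lambda)^{2k}$ on $[0,1]$ and has $P(0)=1$. At $\ell(z)=z^2/2$, the number $b^\top P(G)b/2n$ is then an $\varepsilon$-forecast. Other quadratic losses reduce to this one.

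Our constructions use weighted examples,

$$F(w)=\sum_i p_i\,\ell(b_i+\langle a_i,w\rangle),\qquad \sum_i p_ia_ia_i^\top\preceq I, \tag{1}$$

with rational $p_i>0$. We call the matrix in (1) the *Gram matrix*. Let $\bar p=\sum_ip_i$. Repeating examples in proportion to $p_i$ gives the instance $L(v)=F(\sqrt{\bar p}\,v)/\bar p$. Its $G$ has the nonzero eigenvalues of the Gram matrix, and its loss curve is that of $F$ divided by $\bar p$. We may therefore work with $F$. All our hard instances have size polynomial in $k$. They also have $\lambda_{\max}(G)\le0.3$, the value at which the rate-measure paper trains.

For convex $1$-smooth $\tilde F$, the map $I-\nabla\tilde F$ is nonexpansive. So the gradient norm never increases along its run $\tilde w_t$. If $w_t$ is the run of another objective $F$ from the same start, then

$$|\tilde w_t-w_t|\le\sum_{j<t}|\nabla\tilde F(w_j)-\nabla F(w_j)|. \tag{2}$$

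Each step also lowers $\tilde F$ by between $\frac12|\nabla\tilde F|^2$ and $|\nabla\tilde F|^2$.

## 3 The cost of a forecast at cross-entropy

### 3.1 Accuracy has a polynomial price

A coarse forecast remains cheap at every smooth convex loss.

**Theorem 1** (A coarse forecast, proved in App. A)**.** *Let $k\ge2$ and $0<\varepsilon\le1$. A deterministic forecaster returns $\varepsilon$-forecasts of all of $L_0,\dots,L_k$ from $O(\min\{k,\sqrt{k/\varepsilon}\,\log k\})$ products. The same count of value and gradient calls suffices for every convex $1$-smooth $L$ that is bounded below.*

The second sentence includes multiclass cross-entropy. Apart from the logarithm, neither exponent can be improved.

**Theorem 2** (The matching lower bound, proved in App. C)**.** *There are absolute constants $c,\varepsilon_0,k_0>0$ such that the following holds for $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$. A deterministic forecaster that returns an $\varepsilon$-forecast of $L_k$ on every binary cross-entropy instance needs at least*

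$$c\,\min\{k,\sqrt{k/\varepsilon}\}$$

*products in the worst case.*

One parameter of the hard instance acts as a clock. It carries $N$ pairs of examples across the decision boundary, one pair after another. Each crossing lasts about $k/N$ steps and pushes on a different direction of a hidden linear system. That system lags behind the push, and the lag delays the clock.

The total delay is of order $k/N$ steps, a fraction of order $1/N$ of the descent. Its size depends on how all $N$ directions relax. Learning this for one direction takes about $\sqrt{k/N}$ products, and a deterministic forecaster cannot share that cost between directions (Lemma 5). The total is $\sqrt{Nk}$, and $N\asymp1/\varepsilon$ gives the theorem. Squared error has no such crossings, since its curvature does not depend on the outputs.

### 3.2 The rate costs a constant fraction of the run

The rate-measure paper dates a forecast's horizon by the first step at which its rate leaves a fixed tolerance, such as a factor $10^{1/3}$. At squared error it reports that $q$ Lanczos nodes serve about $q^2$ steps. At cross-entropy, $q$ deterministic products guarantee only $O(q)$.

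**Theorem 3** (The rate at one step, proved in App. C.4)**.** *For every $\kappa\ge1$ there are $c_\kappa,k_\kappa>0$ such that the following holds for $k\ge k_\kappa$. For every deterministic forecaster making at most $c_\kappa k$ products, there is a binary cross-entropy instance on which its output is not within a factor $\kappa$ of $R_k$. On this instance $L_k$ and $kR_k$ both lie in $[c_\kappa,1/c_\kappa]$.*

The proof adds one example that brakes the clock. The forecaster cannot tell whether the clock reaches it before step $k$.

## 4 At high accuracy only quadratic losses allow a saving

**Theorem 4** (The run is an optimal forecast, proved in App. D)**.** *There is an absolute constant $A$ with the following property. Let $\ell\ge0$ satisfy $0\le\ell''\le1$, with $\ell''$ Lipschitz and not constant, and let $k\ge k_0(\ell)$. For every randomised forecaster making at most $2k-1$ products, there is an instance on which it returns a $k^{-A}$-forecast of $L_k$ with probability below $1/100$.*

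When $\ell''$ is constant, §2 gives the same accuracy from $O(\sqrt{k\log k})$ products. Any fixed departure from constant curvature, however slight, raises that cost to $2k$ for large $k$.

The proof uses the varying curvature to make groups of examples act at prescribed steps. This is a quantitative interpolation form of the density of non-polynomial ridge functions (Leshno et al., 1993). Each of the run's $2k$ products then reads one diagonal entry of a hidden $2k\times2k$ matrix, and the final loss records their sum. The last step is the familiar hardness of the trace (Meyer et al., 2021), which we obtain by Gaussian conditioning as in Simchowitz et al. (2018).

## 5 Conclusion

A motionless Jacobian does not by itself make a loss curve cheap to forecast. Smoothness and convexity preserve the $\sqrt k$ cost at fixed accuracy. Among the losses of Theorem 4 and the quadratics, only the quadratics preserve it at every inverse-polynomial accuracy.

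**The boundary of each claim.** All lower bounds are worst-case, and they charge a full product for reading a single row of $J$. The hard instances have some large initial outputs. Those of Theorems 2 and 3 are not separable, so they do not conflict with the $1/k$ law of Soudry et al. (2018). Theorem 2 measures error against $\Delta$, which can be much smaller than $L_0$. Theorem 3 concerns one step and does not rule out a small median error over many steps. The exponent in Theorem 4 is large and not optimised. Whether randomness can beat $\sqrt{k/\varepsilon}$ at moderate accuracy remains open.

## A THE COARSE FORECAST, PROVED

We use three published facts.

1. For convex $1$-smooth $L$ there is a closed proper convex $f$ with $I-\nabla L=(I+\partial f)^{-1}$ (Moreau, 1965).
2. Let $S_h=(I+h\partial f)^{-1}$, let $g\in\partial f(x)$, and let $u(\cdot)$ be the gradient flow of $f$ from $x$. Then $|S_h^ix-u(ih)|\le h|g|$ for every $i$ (Nochetto et al., 2000; Ambrosio et al., 2008, Thm. 4.0.7).
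3. On a smooth strongly convex function of condition number $\Lambda$, the accelerated gradient method shrinks the distance to the minimiser by a factor $\zeta\le\frac12$ in $O(\sqrt\Lambda\log(\Lambda/\zeta))$ steps (Nesterov, 2004).

*Proof of Theorem 1.* We prove the bound with error $O(\varepsilon\Delta)$, which suffices after rescaling $\varepsilon$. A value and a gradient together cost two products.

**Long steps.** For $h\ge1$ we have $S_h=S_1\circ\operatorname{prox}_{(h-1)L}$. Indeed, if $u=\operatorname{prox}_{(h-1)L}(x)$, then $x-S_1u=h\nabla L(u)\in h\,\partial f(S_1u)$.

By §2, $|\nabla L(w_{t-1})|^2\le2\Delta/t$, and this gradient lies in $\partial f(w_t)$. Applying fact 2 with steps $h$ and $1$ gives, for integer $h$,

$$|S_h^iw_t-w_{t+ih}|\le2h\sqrt{2\Delta/t}. \tag{3}$$

Let $r=\lceil1/\varepsilon\rceil$. We may assume that $k$ is large and $r<k$, since otherwise the run is cheap enough. Take $r$ exact steps. Then cross each block $[t,2t]$, for $t=r,2r,4r,\dots$ below $k$, by $r$ applications of $S_h$ with $h=t/r$. The maps $S_h$ are nonexpansive, so the errors (3) add over blocks as a geometric series. The resulting point $\hat w_s$ at a mesh time $s\in[t,2t]$ satisfies

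$$e:=|\hat w_s-w_s|=O(\sqrt{t\Delta}/r). \tag{4}$$

**The reported loss.** Report $\hat L_s=\min_u\{L(u)+|u-\hat w_s|^2/2h\}$. Put $g=\nabla L(w_s)$. Convexity and the choice $u=w_s$ give

$$-|g|e-\tfrac h2|g|^2\le\hat L_s-L_s\le e^2/2h .$$

Both ends are $O(\Delta/r)$ in size. Between consecutive mesh times the loss falls by at most $2h\Delta/t=2\Delta/r$.

**The cost.** Each minimisation has condition number at most $h+1$, and its centre $x$ is within $h|\nabla L(x)|$ of its minimiser. Shrink this distance by $k^{-10}$, using $O(\sqrt h\log k)$ gradients. While the accumulated solver error is below $\sqrt\Delta$, smoothness and (4) give $|\nabla L(x)|=O(\sqrt{k\Delta})$. Each solve then errs by $O(k^{-8}\sqrt\Delta)$. There are $O(k)$ solves, so the accumulated error stays $O(k^{-7}\sqrt\Delta)$ and changes none of the bounds above.

A block costs $O(\sqrt{rt}\log k)$ gradients. The blocks sum to $O(\sqrt{rk}\log k)$. □

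## B TWO OPERATORS THAT A FORECASTER CANNOT SEPARATE

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $\top$ never conjugates. The argument is a resisting oracle in the manner of Nemirovsky & Yudin (1983).

We also use the dilation theorem of Egerváry (1954). For a contraction $Q$ on a finite-dimensional Euclidean space $\mathcal K$ and an integer $T\ge1$, there is an orthogonal $U$ on $\mathcal K^{T+1}$ such that $U^j$, compressed to the first summand, is $Q^j$ for $0\le j\le T$.

**Lemma 5** (Two operators with the same answers)**.** *Let $N,q,T\ge1$ be integers, $0<\alpha\le\frac12$ and $d=(N+2q)(T+1)$. Let $E$ be the first $N$ columns of $I_d$. Consider a deterministic algorithm making at most $q$ products with an orthogonal $d\times d$ matrix or its transpose. There are orthogonal $U_+,U_-$ on which it receives the same answers, and continuous Hermitian-valued functions $W_\pm$ on $[-\pi,\pi]$, such that*

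$$E^\top U_\pm^jE=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ij\omega}W_\pm(\omega)\,d\omega\qquad(|j|\le T),$$

$$\|W_\pm(\omega)\|\le3,\qquad\|W_\pm(\omega)-(1\pm2\alpha)I\|_*\le4\alpha^2N+(q+N)|\omega|.$$

*Proof.* **The answers.** Maintain a partial isometry $V$, initially zero. Suppose the algorithm asks for $Ua$. If $a\ne V^\top Va$, let $v$ be the unit vector along $a-V^\top Va$. Choose a unit vector $f$ orthogonal to $v$, to the columns of $E$, and to all earlier vectors $v$ and $f$. Replace $V$ by $V+fv^\top$. In either case, answer $Va$.

Treat a request for $U^\top a$ in the same way, with $V^\top$ in place of $V$. All the vectors used lie in a space $\mathcal K$ of dimension $N+2q$.

**An invariant.** Define

$$X(z)=(I-V^\top V)(I-zV)^{-1}E,\qquad Y(z)=(I-VV^\top)(I-zV^\top)^{-1}E .$$

We claim that $(I-zV)^{-1}$ is a polynomial in $z$ and that $E^\top(I-zV)^{-1}E=I$. We claim also that after $j$ queries, for $|z|=1$, both $X(z)$ and $Y(z)$ are isometries and

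$$\|X(z)-X(1)\|_*+\|Y(z)-Y(1)\|_*\le j|z-1|. \tag{5}$$

All this holds at $V=0$. By symmetry it suffices to check the update $V'=V+fv^\top$. Since $Vf=0$ and $v^\top f=0$,

$$(I-zV')^{-1}=(I+zfv^\top)(I-zV)^{-1}.$$

This is a polynomial, and $E^\top(I-zV)^{-1}$ is unchanged because $E^\top f=0$. Using also $Vv=0$ and $V^\top f=0$, we obtain

$$Y'(z)=Y(z),\qquad X'(z)=\Pi(z)X(z),\qquad\Pi(z)=I-vv^\top+zfv^\top .$$

For $|z|=1$ the map $\Pi(z)$ is isometric on $f^\perp$, which contains the range of every $X(z)$. So $X'(z)$ is an isometry. Finally,

$$X'(z)-X'(1)=\Pi(1)\big(X(z)-X(1)\big)+(z-1)fv^\top X(z).$$

The last term has nuclear norm at most $|z-1|$, which proves the claim.

**Two completions.** After the last query, put $X_1=X(1)$, $Y_1=Y(1)$ and

$$Q_\pm=V\pm\alpha Y_1X_1^\top .$$

The isometries $X_1$ and $Y_1$ map into $\ker V$ and $\ker V^\top$. So $Q_\pm$ are contractions on $\mathcal K$ that agree with $V$ on its initial space. Let $U_\pm$ be their dilations to $\mathbb R^d$. On that initial space $Q_\pm$ preserves norms, so $U_\pm$ agrees with $V$ there too. Both matrices therefore reproduce every answer.

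**Their moments.** Let $S(z)=X_1^\top(I-zV)^{-1}Y_1$. Take $u\in\ker V^\top$ and $|z|\le1$, and put $x=(I-zV)^{-1}u$. Then $x=u+zVx$ is an orthogonal sum, so

$$|(I-V^\top V)x|^2=|x|^2-|Vx|^2\le|u|^2 .$$

Hence $\|S(z)\|\le1$. By the Woodbury identity, $I-zQ_\pm$ is invertible on the closed unit disc, and

$$M_\pm(z):=E^\top(I-zQ_\pm)^{-1}E=I\pm\alpha z\,Y(z)^\top Y_1\,\big(I\mp\alpha zS(z)\big)^{-1}X_1^\top X(z).$$

On $|z|=1$ this gives $\|M_\pm-I\|\le2\alpha$. Deleting the inverse factor changes $M_\pm$ by at most $2\alpha^2$ in operator norm. By (5), the remaining product $zY(z)^\top Y_1X_1^\top X(z)$ is within $(N+q)|z-1|$ of $I$ in nuclear norm.

Take $W_\pm(\omega)=M_\pm(e^{i\omega})+M_\pm(e^{i\omega})^*-I$. Both norm bounds follow. Its $j$th Fourier coefficient is $E^\top Q_\pm^jE$ for $j\ge0$, and its $(-j)$th is the transpose. □

## C THE CROSS-ENTROPY BOUNDS, PROVED

Here $\ell(z)=\log(1+e^z)$ and $\sigma=\ell'$. Let $\delta$ be a small absolute constant with $1/\delta$ an integer. In C.1–C.3, the constants in $O(\cdot)$ are absolute and do not depend on $\delta$.

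### C.1 The instance

Given $k$ and an integer $N$, set

$$\tau=\frac k{4N},\qquad m=\sqrt{\delta\tau},\qquad p=\frac{\delta^2\tau}N,\qquad\beta=\frac\delta{\sqrt{pm}},\qquad q=\lfloor\delta Nm\rfloor .$$

Assume $N,\tau\ge\delta^{-14}$. Let $T$ be the least positive integer with

$$4\sum_{j>T}(j+1)^2(1-m^{-2})^j\le1,$$

and take $d$ and $E$ from Lemma 5. For orthogonal $U$, define

$$B=\begin{pmatrix}I/m\\(I-U)/10\end{pmatrix},\qquad H=B^\top B,\qquad\chi(u)=2\tau^4\big[\ell(u/\tau^2)+\ell(-u/\tau^2)\big].$$

The parameters are a clock $x\in\mathbb R$ and a vector $y\in\mathbb R^d$. The objective is

$$\tilde F(x,y)=k\,\ell\Big(\delta^{-2}-\frac xk\Big)+p\sum_{i=1}^N\sum_{\varsigma=\pm1}\ell\Big(\frac x\tau-N-i+\varsigma(1+\beta y_i)\Big)+\sum_{j=1}^{2d}\chi\big((By)_j\big). \tag{6}$$

This has the form (1). Its Gram matrix is block diagonal, with blocks $1/k+2\delta^2/\tau$ and $2\delta^2EE^\top/m+4H$. Both have norm at most $0.2$, because $m^{-2}I\preceq H\preceq(m^{-2}+0.04)I$.

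The offsets do not depend on $U$, and each product with $J$ or $J^\top$ can be computed from one with $U$ or $U^\top$. Fix a deterministic forecaster making at most $q$ products. Let $U_\pm$ be given by Lemma 5 with $\alpha=\sqrt\delta$.

**Lemma 6** (The response of the hidden system)**.** *For $U=U_\pm$, let $K_j=E^\top(I-H)^jE$. Then*

$$\sum_{j\ge0}(j+1)^r\|K_j\|=O(m^{2r+1})\qquad(r=0,1,2). \tag{7}$$

*The symmetric matrices $A_1=m^{-1}\sum_jK_j$ and $A_2=m^{-3}\sum_j(j+1)K_j$ thus have norm $O(1)$. There is a number $\rho\asymp1$, depending only on $m$, with*

$$\|A_2-(1\pm2\sqrt\delta)\rho I\|_*=O(\delta N). \tag{8}$$

*Proof.* Put $h(\omega)=m^{-2}+(2-2\cos\omega)/100\asymp m^{-2}+\omega^2$. For $j\le T$, Lemma 5 gives $K_j=\frac1{2\pi}\int(1-h)^jW_\pm$. For $j>T$ the two sides differ by at most $4(1-m^{-2})^j$ in norm. By the choice of $T$, these differences contribute at most $1$ to each sum.

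Now $\sum_j(j+1)^r(1-h)^j\le2h^{-r-1}$ and $\int h^{-r-1}=O(m^{2r+1})$. This proves (7).

Next, $A_2$ is within $m^{-3}$ of $\frac1{2\pi m^3}\int h^{-2}W_\pm$ in operator norm. Take $\rho=\frac1{2\pi m^3}\int h^{-2}$. Since $\int|\omega|h^{-2}=O(m^2)$, the left side of (8) is

$$O\big(\delta N+(q+N)/m+N/m^3\big)=O(\delta N).\qquad\square$$

### C.2 The hidden system delays the clock

Let $F$ be (6) with its last sum replaced by $\frac12y^\top Hy$, and let $(x_t,y_t)$ be the run of $F$. Put $\Phi(x)=F(x,0)$ and $v=-\Phi'$. Explicitly,

$$v(x)=\sigma(\delta^{-2}-x/k)-\frac{\delta^2}N\sum_{i,\varsigma}\sigma(x/\tau-N-i+\varsigma).$$

Integer translates of $\sigma'$ have a bounded sum. Hence on $[0,2k]$,

$$1-O(\delta^2)\le v\le1,\qquad v'=O(\delta^2/k). \tag{9}$$

**Proposition 7** (The delay)**.** *For small enough $\delta$ there is a number $x_*\in[k/2,k]$, depending only on $k,N,\delta$, such that under $U_\pm$,*

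$$\delta^6\tau\le\pm(x_*-x_k)\le\tau .$$

*Moreover, for $t\le k$,*

$$x_{t+1}-x_t=1+O(\delta^2),\qquad|y_t|=O(\tau/\sqrt N),\qquad F(x_t,y_t)=\Phi(x_t)+O(\tau/N). \tag{10}$$

*Proof.* Write $s=x/\tau$ and $\xi=\beta E^\top y$. Then $F=\Phi(x)+p\,\psi(s,\xi)+\frac12y^\top Hy$, where

$$\psi(s,\xi)=\sum_{i,\varsigma}\big[\ell(s-N-i+\varsigma(1+\xi_i))-\ell(s-N-i+\varsigma)\big].$$

Let $\phi(s)=\nabla_\xi\psi(s,0)$. Its entries are the pulses

$$\phi_i(s)=\sigma(s-N-i+1)-\sigma(s-N-i-1).$$

The Euclidean norms of $\phi,\phi',\phi''$ are $O(1)$, and they decay exponentially with the distance from $s$ to $[N,2N]$. Taylor's theorem in each coordinate of $\xi$ gives

$$\nabla_\xi\psi=\phi+O(|\xi|),\qquad\psi=\langle\phi,\xi\rangle+O(|\xi|^2),\qquad\partial_s\psi=\langle\phi',\xi\rangle+O(|\xi|^2). \tag{11}$$

**The response stays small.** With $g_t=\nabla_\xi\psi(s_t,\xi_t)$ and $e_t=(p/\tau)\,\partial_s\psi(s_t,\xi_t)$, the run is

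$$x_{t+1}=x_t+v(x_t)-e_t,\qquad y_{t+1}=(I-H)y_t-p\beta Eg_t .$$

Since $p\beta^2=\delta^2/m$,

$$\xi_t=-\frac{\delta^2}m\sum_{j<t}K_j\,g_{t-1-j}. \tag{12}$$

If all earlier $|\xi_j|$ are at most $1$, then (7) and (11) give $|\xi_t|=O(\delta^2)\le1$. By induction, $\xi_t=O(\delta^2)$ and $g_t=O(1)$ for all $t$. Thus $e_t=O(\delta^4/N)$, and (9) gives the first part of (10).

We have $\sum_jH(I-H)^j=I$. The Cauchy–Schwarz inequality therefore gives

$$y_t^\top Hy_t\le p^2\beta^2\sum_{j<t}g_{t-1-j}^\top K_j\,g_{t-1-j}=O(p\delta^2).$$

The rest of (10) follows from $H\succeq m^{-2}I$, $m^2\le\tau$, $p\le\tau/N$ and (11).

**The response lags.** Set $s_t=t/\tau$ for $t<0$, where $\phi(s_t)=O(e^{-N})$. In (12), replace $g$ by $\phi$ and extend the sum to all $j\ge0$. By (7) and (11), this costs $O(\delta^4)$. Next,

$$\phi(s_{t-1-j})=\phi(s_t)-\frac{j+1}\tau\phi'(s_t)+O\Big(\delta^2\frac{j+1}\tau+\frac{(j+1)^2}{\tau^2}\Big).$$

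Using (7) and $m^2/\tau=\delta$, we obtain

$$\xi_t=-\delta^2A_1\phi(s_t)+\delta^3A_2\phi'(s_t)+O(\delta^4).$$

By (11), this means

$$e_t=\frac{p\delta^2}\tau\big[u(s_t)+O(\delta^2)\big],\qquad u=-\langle\phi',A_1\phi\rangle+\delta\langle\phi',A_2\phi'\rangle .$$

**Only the lag accumulates.** Both $u$ and $u'$ are $O(1)$, and $s_{t+1}-s_t=(1+O(\delta^2))/\tau$. So

$$\frac{u(s_t)}\tau=\int_{s_t}^{s_{t+1}}u+O(\delta^2/\tau).$$

There are $k=4N\tau$ steps, and $s_k\ge3N$. The integral of $|u|$ outside $[0,s_k]$ is $O(1)$. Hence

$$\sum_{t<k}e_t=p\delta^2\Big[\int_{\mathbb R}u+O(\delta^2N)\Big].$$

The first term of $u$ is a total derivative, since $A_1$ is symmetric, and it integrates to zero. The second integrates to $\delta\operatorname{tr}(A_2\Gamma)$, where $\Gamma=\int\phi'\phi'^\top ds$.

Every diagonal entry of $\Gamma$ equals one absolute constant $a>0$. Its absolute row sums are $O(1)$, so $\|\Gamma\|=O(1)$. By (8),

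$$\sum_{t<k}e_t=\delta^5\tau\big[a\rho(1\pm2\sqrt\delta)+O(\delta)\big].$$

Finally, let $\bar x_{t+1}=\bar x_t+v(\bar x_t)$ with $\bar x_0=0$. By (9),

$$\bar x_{t+1}-x_{t+1}=\big(1+O(\delta^2/k)\big)(\bar x_t-x_t)+e_t .$$

Since $\sum_{t<k}|e_t|=O(\delta^4\tau)$, it follows that $\bar x_k-x_k=\sum_{t<k}e_t+O(\delta^6\tau)$. With $x_*=\bar x_k-a\rho\delta^5\tau$, we have

$$x_*-x_k=\pm2a\rho\,\delta^{11/2}\tau+O(\delta^6\tau).$$

For small $\delta$ the first term dominates, and (9) places $x_*$ in $[k/2,k]$. □

### C.3 Proof of Theorem 2

We have $\chi'(u)=2\tau^2\tanh(u/2\tau^2)$. Hence

$$|\chi'(u)-u|\le|u|^3/\tau^4,\qquad|\chi(u)-\chi(0)-u^2/2|\le u^4/\tau^4 .$$

By (2) and (10), the runs of $\tilde F$ and $F$ stay within $O(k\tau^{-1}N^{-3/2})=O(1)$ of each other up to step $k$. The gradient of $\tilde F$ along its own run has norm at most $|\nabla\tilde F(0)|=O(1+p\beta)=O(\sqrt\tau)$. Its loss at step $k$ is therefore

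$$2d\chi(0)+\Phi(x_k)+O(\tau/N+\sqrt\tau)=2d\chi(0)+\Phi(x_k)+O(\delta^7\tau).$$

By Proposition 7 and (9), the losses under $U_+$ and $U_-$ differ by at least $\delta^6\tau$. Since $\chi\ge\chi(0)$, the initial suboptimality in both cases is at most $\Phi(0)=O(k/\delta^2)$.

Now fix $\delta$. The two losses differ by at least $c_1/N$ times the larger initial suboptimality, for an absolute $c_1>0$. The forecaster returns the same number on both instances.

Choose $N=\lfloor c_2\min\{k,1/\varepsilon\}\rfloor$, with $c_2$ small enough that $c_1/N>2\varepsilon$ and $\tau\ge\delta^{-14}$. For suitable $k_0$ and $\varepsilon_0$, also $N\ge\delta^{-14}$. The forecaster then fails on one of the two instances. Its budget was

$$q=\big\lfloor\tfrac12\delta^{3/2}\sqrt{Nk}\big\rfloor\ge c\min\{k,\sqrt{k/\varepsilon}\}.\qquad\square$$

### C.4 Proof of Theorem 3

Put $\nu=1/(12\kappa)$. Let $\tau_0$ be a large constant depending on $\kappa$, and take $N=\lfloor k/4\tau_0\rfloor$. Then $\tau\in[\tau_0,2\tau_0]$, and $q$ is a constant fraction of $k$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over forecasters.

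Add to (6) one example, the brake

$$10\,\ell\big(\theta(x-x_*)/10\big),\qquad\theta=v(x_*)-\nu\in[\tfrac12,1].$$

It does not depend on $U$, and it adds at most $0.1$ to the Gram matrix. Call the new objective $\hat F$ and its run $(\hat x_t,\hat y_t)$.

**The gradient near the brake.** We have $\chi''\ge\frac12$ on $[-1,1]$. So for fixed $x$, the map $y\mapsto y-\nabla_y\hat F(x,y)$ has Lipschitz constant at most $1-1/(2m^2)$ on the unit ball. It moves the origin by $p\beta|\phi(x/\tau)|=o(1)$. Hence $\hat y_t=o(1)$ uniformly in $t$.

By smoothness and (9), whenever $\hat x_t-x_*=O(\tau)$,

$$-\nabla\hat F(\hat x_t,\hat y_t)=\Big(\nu+\theta\,\sigma\big(\theta(x_*-\hat x_t)/10\big),\ 0\Big)+o(1). \tag{13}$$

**Before the brake.** For $x\le x_*$ the brake's derivative is at most $e^{(x-x_*)/20}$. The clock $x_t$ of Proposition 7 advances by between $\frac12$ and $2$ per step. So (2) and the estimate in C.3 give $\hat x_t=x_t+O(1)$ for all $t\le k$ with $x_{t-1}\le x_*$. The constant is absolute.

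**The two cases.** Under $U_+$ this applies at $t=k$. For large $\tau_0$ it gives $x_*-2\tau\le\hat x_k\le x_*$. By (13), the gradient at step $k$ has norm at least $\frac14$.

Under $U_-$, let $t_*$ be the first step with $x_{t_*}>x_*$. Then $\hat x_{t_*}=x_*+O(1)$ and $\delta^6\tau/2-1\le k-t_*\le2\tau$. By (13) and induction, the clock advances by between $\nu/2$ and $2$ on each remaining step. Thus

$$\hat x_k\ge x_*+\nu\delta^6\tau/4-O(1).$$

For large $\tau_0$, (13) puts the gradient norm at step $k$ in $[\nu/2,2\nu]$.

**The rates.** By the last sentence of §2, the loss drops at step $k$ differ by a factor of at least $(1/32)/(4\nu^2)=\frac98\kappa^2$. Both drops are bounded above and below by positive constants.

Both losses at step $k$ equal $\hat F(x_*,0)+O(\tau^2)$, and $\hat F(x_*,0)$ does not depend on $U$. With $\tau$ bounded, $d$ is at most a constant multiple of $k$. So $\hat F(x_*,0)$ and the total weight $\bar p$ are both of order $k$, with constants depending on $\kappa$.

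It follows that $L_k$ and $kR_k$ are of order one on both instances. For large $k$ the two rates differ by a factor above $\kappa^2$, and no output is within a factor $\kappa$ of both. □

## D THE EXACT COUNT, PROVED

Here the constants in $O(\cdot)$ may depend on $\ell$. We write $O_*(u)$ for a quantity of size at most $k^Cu$ for all $k\ge k_0(\ell)$, where $C$ is absolute.

Choose $b_0$ with $\ell'(b_0)\ne0$. Let $\Phi(x)=k\,\ell(b_0+x/k)$, and let $\bar x_t$ be its run from $0$. Since $0\le\Phi''\le1/k$, each step multiplies $\Phi'(\bar x_t)$ by a number in $[1-1/k,1]$. So for $t\le k$ this derivative keeps its sign and at least a quarter of its initial size. The nodes $\bar x_0,\dots,\bar x_k$ are therefore $O(k)$ in size and separated by a positive constant.

**Lemma 8** (Examples that act at prescribed steps)**.** *Let $k$ be large. Any values and first derivatives of size $O(1)$ at these nodes are attained by a function*

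$$\phi(x)=\sum_{i=1}^{2k+3}\nu_i\,\ell'(a_ix+b_i),\qquad\nu_i,a_i,b_i=O_*(1).$$

*Proof.* Choose $z_1,z_2$ with $\ell''(z_1)\ne\ell''(z_2)$, and set

$$f(z)=\frac{\ell'(z+z_1)-\ell'(z+z_2)}{\ell''(z_1)-\ell''(z_2)} .$$

Then $f$ and $f'$ are bounded, and $f'(0)=1$. Choose $z_3$ with $f(z_3)\ne f(0)$, and set

$$g(z)=\frac{f(z+z_3)-f(z)}{f(z_3)-f(0)} .$$

Then $g(0)=1$, and $g$ has a bounded derivative and a bounded primitive. Define

$$P(x)=k^{-2}\int_{k^2}^{2k^2}g(ax)\,da,\qquad Q(x)=k^{-5}\int_{k^5}^{2k^5}\frac{f(ax)}a\,da .$$

We have $P(0)=Q'(0)=1$, and everywhere $P'=O(k^2)$ and $Q=O(k^{-5})$. Integrating in $a$ gives $P(x)=O(k^{-2}/|x|)$ and $Q'(x)=O(k^{-5}/|x|)$.

Consider the translates of $P$ and $Q$ to the nodes. The matrix taking their coefficients to values and derivatives at the nodes is, blockwise in operator norm,

$$\begin{pmatrix}I+O(k^{-1})&O(k^{-4})\\O(k^3)&I+O(k^{-4})\end{pmatrix}.$$

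Its Schur complement is $I+O(k^{-1})$, so it has an inverse of norm $O(k^3)$. The data are thus attained by integrating $\ell'(ax+b)$ against a signed measure in $(a,b)$ whose mass and support are $O_*(1)$. The data lie in $\mathbb R^{2k+2}$, so Carathéodory's theorem reduces the measure to $2k+3$ atoms. □

*Proof of Theorem 4.* **The instance.** Put $\gamma_t=\prod_{t<s<k}(1-\Phi''(\bar x_s))\in[\frac14,1]$. Use Lemma 8 to choose $\phi_1,\dots,\phi_{2k}$ whose values and derivatives at the nodes all vanish, except that

$$\begin{aligned}
\phi_j(\bar x_{j-1})&=1&&(1\le j\le k), &\qquad \phi_j(\bar x_j)&=-1&&(1\le j<k),\\
\phi_{k+j}'(\bar x_j)&=1/\gamma_j&&(1\le j<k), & \phi_{2k}(\bar x_k)&=-\Phi'(\bar x_k).
\end{aligned}$$

Let $(\nu_{ji},a_{ji},b_{ji})$ be the parameters of $\phi_j$, and write $\phi=(\phi_j)_j$. Let $B$ be a $2k\times2k$ matrix with $\|B\|\le2$ and rows $u_1,\dots,u_k,v_1,\dots,v_k$. Define

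$$F(x,y)=\Phi(x)+\omega\Psi(x,y),\qquad\Psi=\sum_{j,i}|\nu_{ji}|\;\ell\big(a_{ji}x+b_{ji}+\operatorname{sign}(\nu_{ji})(By)_j\big).$$

Here $\omega=k^{-A_0}$ for a large absolute integer $A_0$. None of the exponents in $O_*$ depends on $A_0$.

The function $\Psi(x,0)$ does not depend on $B$, and $\nabla_y\Psi(x,0)=B^\top\phi(x)$. Within distance $1$ of the points $(\bar x_t,0)$, the value, gradient and Hessian of $\Psi$ are $O_*(1)$. So is the Lipschitz constant of its Hessian. The Gram matrix has norm at most $1/k+O_*(\omega)$, and $F(0)=O(k)$.

**What the run computes.** Let $(x_t,y_t)$ be the run of $F$. Let $x_t^0$ be the run of $F(\cdot,0)$, which does not depend on $B$. By (2), each of $x_t-\bar x_t$, $x_t^0-\bar x_t$ and $y_t$ is $O_*(\omega)$. Hence

$$y_{t+1}=y_t-\omega B^\top\phi(\bar x_t)+O_*(\omega^2).$$

With $u_0=v_0=0$, the prescribed values give $B^\top\phi(\bar x_t)=u_{t+1}-u_t$ for $t<k$. So

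$$y_t=-\omega u_t+O_*(\omega^2)\qquad(0\le t\le k).$$

The difference $d_t=x_t-x_t^0$ satisfies

$$d_{t+1}=\big(1-\Phi''(\bar x_t)+O_*(\omega)\big)d_t-\omega\langle\phi'(\bar x_t),By_t\rangle+O_*(\omega^3).$$

Thus $d_t=O_*(\omega^2)$, and the prescribed derivatives give, for $t<k$,

$$d_{t+1}=\big(1-\Phi''(\bar x_t)\big)d_t+\frac{\omega^2}{\gamma_t}\langle u_t,v_t\rangle+O_*(\omega^3).$$

Therefore $d_k=\omega^2\sum_{t<k}\langle u_t,v_t\rangle+O_*(\omega^3)$. Expanding the final loss,

$$\begin{aligned}
F(x_k,y_k)-F(x_k^0,0)&=\Phi'(\bar x_k)\,d_k+\omega\langle\phi(\bar x_k),By_k\rangle+O_*(\omega^3)\\
&=\omega^2\,\Phi'(\bar x_k)\sum_{t=1}^k\langle u_t,v_t\rangle+O_*(\omega^3).
\end{aligned}\tag{14}$$

Round the weights $\omega|\nu_{ji}|$ to multiples of $\omega^3$, dropping any that become zero, so that (1) applies. By (2) this changes the final loss by $O_*(\omega^3)$. Thus (14) still holds with the rounded instance's final loss as its first term.

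**The hidden trace.** Let $Z$ be a $2k\times2k$ matrix of independent standard Gaussians, and take

$$B=\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}+k^{-3}Z .$$

With probability $1-o(1)$ we have $\|Z\|_F\le3k$. In that event $\|B\|\le2$ and

$$\sum_{t=1}^k\langle u_t,v_t\rangle=k^{-3}\big(\operatorname{tr}Z+O(1/k)\big).$$

Take $A=3A_0+2$, so that a $k^{-A}$-forecast errs by at most $\omega^3$. Since $|\Phi'(\bar x_k)|$ is bounded below, (14) turns such a forecast into an estimate of $\operatorname{tr}Z$ with error $O_*(\omega)+O(1/k)$. For large $A_0$ this is $o(1)$.

**The trace needs every product.** Each product with $J$ or $J^\top$ can be computed from one with $Z$ or $Z^\top$. Fix the forecaster's random seed, give it these latter answers, and stop it after $2k-1$ products. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $Z$ and by $Z^\top$.

Each query is determined by the earlier answers, and orthogonal components of a standard Gaussian are independent. By induction on the queries, the conditional law of $Z$ given the answers is that of a known matrix plus $P_{\mathcal U^\perp}Z'P_{\mathcal V^\perp}$. Here $Z'$ is a fresh Gaussian matrix and the $P$'s are orthogonal projections. So $\operatorname{tr}Z$ is conditionally Gaussian, with variance

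$$\|P_{\mathcal U^\perp}P_{\mathcal V^\perp}\|_F^2\ \ge\ \dim(\mathcal U^\perp\cap\mathcal V^\perp)\ \ge\ 2k-(2k-1)=1 .$$

Any estimate is therefore within $o(1)$ of $\operatorname{tr}Z$ with probability $o(1)$. Averaging over the seed, some $Z$ with $\|Z\|_F\le3k$ gives an instance on which the forecaster succeeds with probability $o(1)$. For large $k$ this is below $1/100$. □
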